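# One Spectrum, Two Losses: A Short Proof that Instance Discrimination Matches Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-supervised encoder can be trained by comparing pairs of augmented views, or by predicting the index of the example from which each view came. Gan et al. proved that, for linear maps on fixed features, two such objectives select the same encoders: Spectral Contrastive Learning (SCL) and least-squares index prediction (MSE-DIET) with a column-orthogonal head. Their proof classifies the critical points of one loss and matches them with those of the other. We give a short, self-contained proof of the full theorem. After whitening, each loss is a square minus a power sum of the same eigenvalues, and a dimension count shows that these eigenvalues can all be maximized at once. The argument (1) takes no derivatives; (2) never classifies the optimal subspaces; and (3) needs no separate cases for repeated eigenvalues or rank-deficient features.

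## 1 Introduction

Contrastive methods score an encoder on pairs of samples, and SCL (HaoChen et al., 2021) is a standard model for their analysis. DIET (Balestriero, 2023) scores one sample at a time, using a linear head to predict the sample's index.

The main theorem of Gan et al., their Thm. 2 (restated as their Thm. 5), connects the two. In the lazy training regime, the minimizers of SCL are exactly the encoders that minimize MSE-DIET together with some column-orthogonal head. This note reproves that theorem. Their separate statements on InfoNCE and on feature normalization are not considered here. Our **contributions** are:

- We write both losses in terms of one spectrum by completing two squares (§ 3);
- We deduce both directions of the theorem by comparing two sums of nonnegative terms (§ 4);
- We extend the argument to population losses with infinite-dimensional features (Appx. A.3).

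The only result used without proof is the spectral theorem for real symmetric matrices.

## 2 Background: Why the Existing Arguments Are Longer

**Through critical points.** The proof of Gan et al. has four stages:

(i) **Classifying the critical points of SCL,** following Xue et al. (2023), by diagonalizing a nonsymmetric product involving a pseudoinverse;

(ii) **Finding the global minima** among them, which includes controlling the loss at infinity;

(iii) **Transferring critical points** between the two losses;

(iv) **Characterizing the minimizers of MSE-DIET** by a trace inequality, and building an optimal head from a singular value decomposition.

**Through low-rank approximation.** SCL is a matrix factorization problem (HaoChen et al., 2021), also over fixed features (Saunshi et al., 2022), while MSE-DIET is a reduced-rank regression (Izenman, 1975). One could therefore apply the theorem of Eckart & Young (1936) to each problem and compare the answers. Because the claim concerns *every* minimizer, this route needs the description of all best low-rank approximations, including those arising from tied singular values. Much of the work then sits in the cited result.

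Both routes solve two optimization problems completely before comparing them. We only need to see that their optimality conditions agree.

## 3 Whitening: One Spectrum for Both Losses

**Setup.** Let $(x,y)\sim\mathcal D$ be an augmented view and its instance label $y\in\{1,\dots,n\}$, and let $(x',y')$ be an independent copy. An *encoder* is a map $f(x)=W\phi(x)\in\mathbb R^m$, with $\phi$ fixed and $W$ free. A *head* is any matrix $H\in\mathbb R^{n\times m}$. It is *column-orthogonal* if $H^\top H=I_m$. The losses, Eqs. (4) and (5) of Gan et al., are

$$
\begin{aligned}
\mathcal L_{\rm SCL}(f)&=-\mathbb E\big[\delta_{y,y'}\,f(x)^\top f(x')\big]+\tfrac12\,\mathbb E\big[(f(x)^\top f(x'))^2\big],\\
\mathcal L^{\rm MSE}_{\rm DIET}(f,H)&=\tfrac12\,\mathbb E\,\|Hf(x)-e_y\|^2,
\end{aligned}
$$

where $e_y$ is the one-hot vector of $y$. As in their paper, $\mathcal D$ is a finite augmented dataset. We assume nothing about $\phi$ or about the balance of the labels.

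**Frames.** Let $V$ be the space of functions $x\mapsto w^\top\phi(x)$ on the dataset, with inner product $\mathbb E[u(x)v(x)]$. Put $r=\dim V$ and $k=\min(m,r)$. A *frame* is a column $g=(g_1,\dots,g_k)^\top$ of orthonormal elements of $V$. The $m$ coordinates of an encoder lie in some $k$-dimensional subspace of $V$. Hence, on the dataset, the encoders are exactly the maps

$$f=Cg,\qquad g\text{ a frame},\quad C\in\mathbb R^{m\times k}.$$

To each frame we attach the matrix

$$B=\mathbb E\big[e_y\,g(x)^\top\big]\in\mathbb R^{n\times k}$$

and the eigenvalues $\mu_1\ge\dots\ge\mu_k\ge0$ of $B^\top B$.

**Lemma 1** (Two squares). *For every encoder $f=Cg$ and every head $H$,*

$$
\begin{aligned}
2\mathcal L^{\rm MSE}_{\rm DIET}(f,H)&=\|HC-B\|_F^2+1-\sum_{i=1}^k\mu_i,\\
2\mathcal L_{\rm SCL}(f)&=\|C^\top C-B^\top B\|_F^2-\sum_{i=1}^k\mu_i^2.
\end{aligned}
$$

**Intuition.** Once the squares are set to zero, MSE-DIET rewards a frame by $\sum\mu_i$ and SCL rewards it by $\sum\mu_i^2$. These scores can order frames differently. They agree on which frames are best because a single frame maximizes every $\mu_i$. This is a form of the Poincaré separation theorem, and we include its classical proof.

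**Lemma 2** (A dominant frame). *There are numbers $\lambda_1,\dots,\lambda_k$ such that every frame has $\mu_i\le\lambda_i$ for all $i$, and some frame has $\mu_i=\lambda_i$ for all $i$.*

## 4 Theoretical Analysis

We assume $m\le n$. This is Assumption 4 of Gan et al., and without it no column-orthogonal head exists.

**Theorem 1** (Gan et al., Thms. 2 and 5). *Let $m\le n$, and let MSE-DIET be minimized over all encoders and all heads.*

- *If $(f,H)$ minimizes $\mathcal L^{\rm MSE}_{\rm DIET}$ and $H^\top H=I_m$, then $f$ minimizes $\mathcal L_{\rm SCL}$.*
- *If $f$ minimizes $\mathcal L_{\rm SCL}$, then some $H$ with $H^\top H=I_m$ makes $(f,H)$ a minimizer of $\mathcal L^{\rm MSE}_{\rm DIET}$.*

In their terminology, MSE-DIET is an *instancewise equivalent* of SCL. The two lemmas reduce this to a familiar fact: $B$ and $C$ have the same Gram matrix exactly when $B=HC$ for a column-orthogonal $H$. Appx. A.2 proves the lemmas and the theorem.

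## 5 Discussion

The proof separates two reasons for the equivalence. The losses prefer the same subspaces of features because both scores increase strictly with each eigenvalue. Within such a subspace, MSE-DIET fits the matrix $B$ while SCL fits its Gram matrix, and the head supplies the isometry that the Gram matrix forgets.

The argument uses the linear structure of the hypothesis class. It gives no conclusion for normalized embeddings or for training dynamics.

## References

- R. Balestriero. Unsupervised learning on a DIET: Datum IndEx as Target free of self-supervision, reconstruction, projector head. arXiv:2302.10260, 2023.
- R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. arXiv:2205.11508, 2022.
- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
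- E. Gan, P. Reizinger, A. Bizeul, A. Juhos, M. Ibrahim, D. Klindt, R. Balestriero, W. Brendel, and B. Mirzasoleiman. Occam's razor for SSL: Memory-efficient parametric instance discrimination. OpenReview, id GFNTbsVFlP.
- J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156, 2021.
- R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
- A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5, 1975.
- A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
- C. R. Rao. Separation theorems for singular values of matrices and their applications in multivariate analysis. *J. Multivariate Anal.* 9, 1979.
- N. Saunshi, J. T. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade, and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. arXiv:2202.14037, 2022.
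- Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. arXiv:2305.16536, 2023.
- R. Zhai. Contextures: The mechanism of representation learning. arXiv:2504.19792, 2025.

# Supplementary Materials

## A Proofs

### A.1 Notation

For matrices of equal size, $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$ and $\|P\|_F^2=\langle P,P\rangle$. Sums over $i$ run from $1$ to $k$. The losses depend on $W$ only through the values of $f$ on the dataset, so minimizing over $W$ is the same as minimizing over $f=Cg$.

### A.2 Proof of Thm. 1

*Proof of Lemma 1.* Since $\mathbb E[gg^\top]=I_k$,

$$\mathbb E\,\|HCg(x)-e_y\|^2=\|HC\|_F^2-2\langle HC,B\rangle+1.$$

Since $\delta_{y,y'}=e_y^\top e_{y'}$ and the two samples are independent,

$$
\begin{aligned}
\mathbb E\big[\delta_{y,y'}f(x)^\top f(x')\big]&=\big\|\mathbb E[e_yf(x)^\top]\big\|_F^2=\|BC^\top\|_F^2=\langle C^\top C,B^\top B\rangle,\\
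\mathbb E\big[(f(x)^\top f(x'))^2\big]&=\big\|\mathbb E[f(x)f(x)^\top]\big\|_F^2=\|CC^\top\|_F^2=\|C^\top C\|_F^2.
\end{aligned}
$$

Complete the square in each loss, using $\|B\|_F^2=\sum\mu_i$ and $\|B^\top B\|_F^2=\sum\mu_i^2$. $\square$

*Proof of Lemma 2.* Diagonalize the quadratic form $q(v)=\|\mathbb E[v(x)e_y]\|^2$ in an orthonormal basis $v_1,\dots,v_r$ of $V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Every frame satisfies $q(a^\top g)=\|Ba\|^2$ for $a\in\mathbb R^k$. In particular, the frame $(v_1,\dots,v_k)^\top$ has $\mu_i=\lambda_i$.

Now take any frame and any $i\le k$. The span of the first $i$ eigenvectors of $B^\top B$ contains a unit vector $a$ satisfying the $i-1$ linear conditions $a^\top g\perp v_1,\dots,v_{i-1}$. As $a^\top g$ has unit norm,

$$\mu_i\le\|Ba\|^2=q(a^\top g)\le\lambda_i.\qquad\square$$

*Proof of Thm. 1.* By Lemma 1, after doubling and adding constants, the MSE-DIET and SCL losses become, respectively,

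$$\|HC-B\|_F^2+\sum_i(\lambda_i-\mu_i),\tag{1}$$

$$\|C^\top C-B^\top B\|_F^2+\sum_i(\lambda_i^2-\mu_i^2).\tag{2}$$

By Lemma 2, $0\le\mu_i\le\lambda_i$. So every term is nonnegative, and the sum in (1) vanishes if and only if the sum in (2) does.

Both expressions attain zero. Take a frame with $\mu_i=\lambda_i$ for all $i$. Since $k\le m\le n$, there is a column-orthogonal $H$ whose range contains the $k$ columns of $B$. Then $C=H^\top B$ gives $HC=B$ and $C^\top C=B^\top B$. Thus the minimizers of the two losses are exactly the zeros of (1) and (2).

Suppose (1) vanishes and $H^\top H=I_m$. Then $B=HC$, so $B^\top B=C^\top C$, and (2) vanishes.

Conversely, suppose (2) vanishes. Then $\|Ca\|=\|Ba\|$ for all $a\in\mathbb R^k$, so $Ca\mapsto Ba$ is a well-defined linear isometry from $\operatorname{im}C\subseteq\mathbb R^m$ onto $\operatorname{im}B\subseteq\mathbb R^n$. Since $m\le n$, we can extend it to an isometry $H:\mathbb R^m\to\mathbb R^n$ by sending an orthonormal basis of $(\operatorname{im}C)^\perp$ to orthonormal vectors in $(\operatorname{im}B)^\perp$. Then $H^\top H=I_m$ and $HC=B$, so (1) vanishes. $\square$

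### A.3 Extension to Population Losses

This section is not needed for Thm. 1. It covers kernel models with infinitely many augmentations, where $V$ need not be finite-dimensional or closed and minimizers need not exist.

**Theorem 2.** *Let $m\le n$, let $\mathcal D$ be any distribution with labels in $\{1,\dots,n\}$, and let $V$ be any linear space of square-integrable functions of $x$. Both claims of Thm. 1 hold for the class of encoders whose coordinates lie in $V$.*

*Proof.* Identify functions that agree almost surely. If $\dim V<\infty$, Appx. A.2 applies unchanged.

Otherwise $k=m$, and Lemma 1 still holds. On the $L^2$ closure $\overline V$, the map $Tv=\mathbb E[v(x)e_y]$ is bounded and has rank at most $n$. So $q(v)=\|Tv\|^2$ is diagonalized on the finite-dimensional space $(\ker T)^\perp$ and is zero on $\ker T$. Choose orthonormal eigenvectors $v_1,\dots,v_m\in\overline V$ for its $m$ largest eigenvalues $\lambda_1,\dots,\lambda_m$, counting zeros. The dimension count in Lemma 2 again gives $\mu_i\le\lambda_i$ for every frame.

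Approximate each $v_i$ from $V$ and apply Gram–Schmidt. This yields frames in $V$ that converge to $(v_1,\dots,v_m)^\top$, so $\mu_i\to\lambda_i$ along them. For each of these frames, the choice of $H$ and $C=H^\top B$ in Appx. A.2 makes both squares zero. Hence (1) and (2) have infimum zero, and their minimizers are again exactly their zeros. The last two paragraphs of the proof of Thm. 1 now apply. $\square$

## B Extended Related Works

Thm. 1 is due to Gan et al., whose proof builds on Xue et al. (2023) and is the only earlier proof of it that we know. Completing the square in SCL is the idea of HaoChen et al. (2021), and Saunshi et al. (2022) carried it over to linear maps on fixed features. Lemma 1 is a version of that computation, performed inside a subspace containing the encoder's coordinates.

Balestriero & LeCun (2022) relate self-supervised objectives to spectral embeddings. Zhai (2025) describes both supervised and contrastive objectives through the leading singular functions of an expectation operator, using Eckart–Young for SCL. Luthra et al. (2026) identify the optimal subspace of a whitened objective under an eigengap assumption, and relate prediction-based objectives to reduced-rank regression.

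The linear algebra used here is classical. Lemma 2 is the Courant–Fischer dimension count, and the passage from equal Gram matrices to an isometry is standard (Horn & Johnson, 2013). Fixing a subspace before optimizing within it is also the first step of a textbook proof of Eckart–Young. The use of separation theorems to optimize many criteria at once is developed by Rao (1979). The contribution of this note is to combine these tools into the comparison of (1) and (2), which proves the equivalence without determining the optimal subspaces.
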